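# When Correlated Errors Absorb the Clusters: A Phase Transition in Bayesian Global-local Clustering of Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Global-local clustering of functions places independent Dirichlet process priors on the wavelet resolution levels and a further mixture prior on a correlated error covariance. Its existing theory concerns density estimation and does not identify the clusters that the posterior finds. We identify them when the data contain finitely many global clusters and the noise does not vanish. On a grid of $L$ points, posterior draws solve an explicit quantization problem, up to $O(\log\log L)$, in which each level pays the entropy of its labels and each subject pays the logarithm of its estimation error. The solution has sharp phase transitions in the smoothness $s$ of the cluster contrasts. As $s$ decreases, clusters are absorbed into the error covariance, smallest first. For $k$ equal clusters the threshold is $s=\frac{k}{k-1}\log_2 k$. Under the Haar basis, even smooth curves and images fall below every threshold. For two clusters we give conditions under which the clustering is lost at every level, including the coarsest. We also bound the posterior error by the total correlation of the true local labels, and show that one additional label per subject restores recovery.

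## 1 Introduction

Bayesian methods for clustering functions either give each function one membership or allow memberships to vary across its features. A single membership can lead to degenerate partitions in high dimensions (Chandra et al., 2023). Local memberships (Dunson, 2009; Petrone et al., 2009; Suarez and Ghosal, 2016) are more flexible but expensive. Yao and Kundu (2024) proposed an intermediate model, the functional product of Dirichlet process mixtures (fPDPM). It clusters each wavelet level under its own Dirichlet process (DP) and draws subject-specific factor covariances from another DP. Correlated errors have since received further support. Iwashige et al. (2025) showed that ignoring them encourages excess clusters, and Lee et al. (2026) and Xian (2026) developed scalable methods that include them.

Little is known about the clusters that local models recover. Suarez and Ghosal (2016) let independent noise tend to zero. Yao and Kundu (2024) study the density of the observations on a fixed grid. However, a density does not determine how variation is divided between means and errors, since Gaussian location-scale mixtures need not be identifiable (Ritov, 2024). The basic question therefore remains: do the resolution-specific clusters reflect the true groups when the noise is correlated and does not vanish?

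We answer this question by comparing two descriptions of a global cluster. The product prior must pay for the same membership at every level where the cluster is visible. Alternatively, one factor loading can carry the entire contrast, at a cost equal to the logarithm of its length. Both costs are of order $\log L$ per subject. We prove that no other use of the model improves appreciably on combinations of these two, and that the posterior selects the cheapest combination. The argument applies to every prior of product form and requires neither sieves nor identifiability.

Section 2 gives the model and the results, and Section 3 discusses their scope. Proofs are in Section A1, with supporting lemmas in Section A2.

## 2 Methodology

### 2.1 Functional Data Model

Functions are observed on a dyadic grid of $L=2^{dm}$ points in $[0,1]^d$. Let $V_0,\dots,V_{m-1}\subset\mathbb R^L$ be the orthogonal wavelet detail spaces and $V=\oplus_jV_j$. Write $x_j$ for the component of $x$ in $V_j$. The working model is

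$$
y_i=\theta_i+\epsilon_i,\qquad \epsilon_i\sim N(0,\Sigma_i),\qquad \theta_{ij}\sim P_j,\qquad \Sigma_i\sim Q. \tag{1}
$$

Given $(P,Q)=(P_0,\dots,P_{m-1},Q)$, all the $\theta_{ij}$ and $\Sigma_i$ are independent. Denote the resulting density of $y_i$ by $f_{P,Q}$.

The data are generated independently as $y_i=\mu^{z_i}+\xi_i$, with $\xi_i\sim N(0,\Sigma_0)$. There are $k\ge2$ clusters, of sizes $n\pi_h\ge2$, where $\pi_1\ge\dots\ge\pi_k>0$ are fixed. We assume $\mu^h\in V$ and $\|\mu^h\|\le C\sqrt L$. Also, $\Sigma_0=\Lambda_0\Lambda_0^\top+\sigma_0^2I$, where $\sigma_0>0$ is fixed and $\Lambda_0$ has bounded norm and boundedly many columns. Put $f_0=\sum_h\pi_hN(\mu^h,\Sigma_0)$.

The symbols $\mathbb P$ and $E$ refer to generating the data and then drawing once from the posterior. Limits are taken as $L\to\infty$, and positive constants $c,C$ do not depend on $n$ or $L$.

Let $W_j$ be the span of the contrasts $\mu_j^h-\mu_j^1$. For a vector $x$, define the seminorm

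$$
|x|=\max_j\|\mathrm{proj}_{W_j}x\|.
$$

These projections determine which true center is nearest to $x_j$. Note that $E|\xi_i|\le C\sqrt m$.

### 2.2 Product Priors

Our results allow any prior on $(P,Q)$, which enters through one number. Let $\mathbb M$ be the joint law of all variables under the prior and (1). Set $\mathcal R=n^{-1}\mathrm{KL}(\mathbb P_y\|\mathbb M_y)$, where the subscript indicates the marginal law of the data.

For a configuration $x=(x^1,\dots,x^k)\in V^k$, let $H_j(x)$ be the entropy of $x_j^Z$ when $Z\sim\pi$. Put $u^h=\mu^h-x^h$. Choose $P_j$ to be the law of $x_j^Z$ and $Q$ to be the law of $\Sigma_0+u^Zu^{Z\top}$. Since

$$
\mathrm{KL}\{N(\mu^h,\Sigma_0)\,\|\,N(x^h,\Sigma_0+u^hu^{h\top})\}=\tfrac12\log(1+u^{h\top}\Sigma_0^{-1}u^h),
$$

keeping one mixture component for each $h$ gives

$$
\sum_h\pi_h\mathrm{KL}\{N(\mu^h,\Sigma_0)\|f_{P,Q}\}\le\Psi(x):=H(\pi)+\sum_jH_j(x)+\tfrac12\sum_h\pi_h\log(1+u^{h\top}\Sigma_0^{-1}u^h). \tag{2}
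$$

Let $\mathcal X$ contain the configurations for which every $x_j^h$ lies in the convex hull of $\mu_j^1,\dots,\mu_j^k$. Define

$$
\varepsilon_n=(\mathcal R-\inf_{\mathcal X}\Psi)_+ .
$$

This is the cost per subject of learning the best mixture of this form. We bound it for independent DP priors with a fixed concentration and two choices of base measures. In both, $\Sigma=\Lambda\Lambda^\top+\sigma^2I$ with $\sigma^2$ inverse gamma.

* **The fPDPM base measures.** Wavelet coefficients are independent Laplace variables. The loadings follow the multiplicative gamma prior (Bhattacharya and Dunson, 2011) as specified by Yao and Kundu, with shape $a_2>2$. Put $D=L\log L$.
* **Sparse base measures.** Each wavelet coefficient of an atom or loading column is independently Cauchy with probability $1/L$ and zero otherwise. The number of columns has a fixed distribution with full support. Put $D=K\log L$, where $K\ge1$ bounds the number of nonzero wavelet coefficients in the true means and loadings.

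**Lemma 2.1.** *In both cases, $\varepsilon_n\le C\bar\varepsilon_n$, where $\bar\varepsilon_n=(D+m\log n)/n+1/L$.*

Thus $\varepsilon_n\to0$ for the fPDPM when $n\gg L\log L$. With sparse base measures, white noise and step curves in the Haar basis, $n\gg\log^2L$ suffices.

### 2.3 Theoretical Results

The posterior is governed by the quantization problem

$$
\Phi(x)=\sum_{j=0}^{m-1}H_j(x)+\sum_{h=1}^k\pi_h\log(1+|x^h-\mu^h|),\qquad \Phi^*=\inf_{V^k}\Phi .
$$

The first result requires no separation or smoothness of the means.

**Theorem 2.2 (variational principle).**

*(a) We have $\inf_{P,Q}\mathrm{KL}(f_0\|f_{P,Q})=\Phi^*+O(\log m)$ and $\inf_{P,Q}\|f_0-f_{P,Q}\|_1\ge\pi_k-m^Ce^{-\Phi^*}$.*

*(b) Choose one subject $i_h$ from each cluster. For every prior there is a random configuration $x$ such that*

$$
E\log\Big(1+\max_h|x^h-\theta_{i_h}|\Big)\le C\log m,\qquad E\,\Phi(x)\le\Phi^*+\varepsilon_n+C\log m .
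$$

We next solve the problem for contrasts of given smoothness. Fix $s\ge d/2$, and put $M=\lfloor dm/(2s)\rfloor$ and $\Delta_j=c\sqrt L\,2^{-sj}$. Consider the following conditions for all $g\ne h$, with $j_0$ fixed:

* **(S1)** $\|\mu_j^g-\mu_j^h\|\ge\Delta_j$ for $j_0\le j<M$.
* **(S2)** $\|\mu_j^g-\mu_j^h\|\le C$ for $j\ge M$.

If the contrasts have norms of order $\sqrt L\,2^{-s_0j}$, both conditions hold with $s=\max(s_0,d/2)$. The number of levels at which they exceed the noise is then about $M$. With $b=s\log2$, define

$$
\gamma_r=H\Big(\pi_1+\sum_{h>r}\pi_h,\ \pi_2,\dots,\pi_r\Big)+b\sum_{h>r}\pi_h,\qquad r=1,\dots,k .
$$

These are affine functions of $s$ with strictly decreasing slopes. Their minimizer $r$ is therefore nondecreasing in $s$, and it is unique except at finitely many values of $s$, which we exclude. Set $a(h)=h$ for $h\le r$ and $a(h)=1$ for $h>r$.

For distinct subjects with $z_i=h$ and $z_{i'}=h'$, let $p_j(h,h')=\mathbb P(\theta_{ij}=\theta_{i'j})$. This is their expected posterior co-clustering probability at level $j$.

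**Theorem 2.3 (phase transition).** *Assume (S1), and also (S2) if $r>1$.*

*(a) $\Phi^*=M\gamma_r+O(\log m)$.*

*Suppose further that $\varepsilon_n=O(\log m)$ and $\pi_1>\pi_2$.*

*(b) If $z_i=h$, then*

$$
E\,\#\{j<M:|\theta_{ij}-\mu_j^{a(h)}|>2\Delta_j/m\}=O(\log m),
$$

$$
E\log(1+|\theta_i-\mu^h|)=\tfrac12\,1\{h>r\}\log L+O(\log m).
$$

*(c) If $a(h)\ne a(h')$, then $\sum_{j<M}p_j(h,h')=O(\log m)$. If $h>r$, then for every $h'$,*

$$
\sum_{j<M}\{p_j(h,h')-p_j(1,h')\}^2=O(\log^2m).
$$

*When $\pi_1=\pi_2$, the first claim of (b) still holds, with $a$ relabeled at each level by a random permutation that preserves $\pi$.*

Since $M\asymp m$, the exceptional levels form a vanishing fraction. At the other levels, the $r$ largest clusters are recovered. The remaining clusters receive the coefficients of the largest one and share its co-clustering probabilities.

**Corollary 2.4.**

*(i) If $s<2$, then $r=1$ for every $\pi$.*

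*(ii) For equal weights, $r=1$ when $s<\frac k{k-1}\log_2k$, and $r=k$ when $s>\frac k{k-1}\log_2k$.*

*(iii) Use the Haar basis with $d\le3$, and let the $\mu^h$ be centered samples of fixed bounded functions. Suppose that each pairwise difference has a continuous, nonvanishing partial derivative on some open set. Then (S1) holds with $s=\max(1,d/2)$, and $r=1$.*

Theorem 2.3 leaves room for a few coarse levels to retain the clusters. This matters because Yao and Kundu weight those levels most heavily when forming global clusters. A sharper analysis removes this possibility for two clusters.

**Theorem 2.5 (loss at every level).** *Let $k=2$, $\pi_1>\pi_2$, $\Sigma_0=I$ and $d\le3$. Suppose that $\delta=\mu^2-\mu^1$ satisfies*

$$
\|\delta_0\|\ge c\sqrt L,\qquad \|\delta_{j+1}\|\ge\|\delta_j\|/3,\qquad \|\delta_j\|\le C\sqrt L\,2^{-cj}. \tag{3}
$$

*Then $\inf_{P,Q}\mathrm{KL}(f_0\|f_{P,Q})=\pi_2\log\|\delta\|+o(1)$. If also $\varepsilon_n\to0$ and $n/m\to\infty$, then:*

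*(a) $\max_j\mathbb P(|\theta_{ij}-\mu_j^1|>L^\tau)\to0$ for every $\tau>0$, for subjects in either cluster;*

*(b) $\max_j|p_j(h,h)-p_j(1,2)|\to0$ for $h=1,2$;*

*(c) $\mathbb P(\Sigma_i=\Sigma_{i'})\to0$ whenever $z_i\ne z_{i'}$.*

In the Haar basis, (3) holds for a linear ramp, where successive norms have ratio $1/2$. It also holds for a step at the grid position nearest $1/3$. There $\|\delta_j\|$ is proportional to $\mathrm{round}(B/3)/\sqrt B$, with $B=2^{m-j}$.

These clusters have Bayes classification error at most $e^{-cL}$. Yet, for any choice of level weights, the consolidated distance of Yao and Kundu has asymptotically the same mean within and between clusters. By (c), the distinction has moved to the covariance labels, which that distance omits.

Our last result gives a general guarantee and a remedy. Replace the truth of Section 2.1 by i.i.d. observations $y_i=\theta_i^0+\xi_i$, with $\xi_i\sim N(0,\Sigma_i^0)$, satisfying the following conditions.

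* Each $\theta_{ij}^0$ takes at most $k$ values, of norm at most $C\sqrt L$. The joint law across levels is arbitrary, so there may be $k^m$ distinct functions.
* A latent variable $G_i$ takes at most $k$ values.
* The covariance $\Sigma_i^0$ is independent of $(G_i,\theta_i^0)$. It takes at most $k$ values $\Lambda\Lambda^\top+\sigma^2I$, each with fixed $\sigma>0$, boundedly many columns, and $\|\Lambda\|\le C\sqrt L$.

Define the conditional total correlation (Watanabe, 1960) by

$$
\mathrm{TC}(\theta^0\mid G)=\sum_jH(\theta_{ij}^0\mid G_i)-H(\theta_i^0\mid G_i).
$$

The *coupled prior* first groups the subjects by a Chinese restaurant process. Each group then receives an independent copy of $(P_0,\dots,P_{m-1})$, while $Q$ is shared. This is a simple version of the constructions of Dunson and Xing (2009) and Banerjee et al. (2013).

**Theorem 2.6 (recovery).** *Use either choice of base measures, and define $|\cdot|$ from arbitrary subspaces $W_j\subset V_j$. Under the coupled prior,*

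$$
E\log(1+|\theta_i-\theta_i^0|)\le\mathrm{TC}(\theta^0\mid G)+\log(10mk)+5\log(1+E|\xi_i|)+C\bar\varepsilon_n .
$$

*Under the product of DP priors, the same bound holds with $G$ constant.*

Take $W_j$ to be spanned by the true contrasts, after projecting out the level-$j$ components of any unbounded true loadings. Then $E|\xi_i|=O(\sqrt m)$. If the total correlation is zero and $\bar\varepsilon_n=O(1)$, Markov's inequality gives $\mathbb P(|\theta_i-\theta_i^0|>L^\tau)\to0$ for every $\tau>0$. Nearest-center allocation of that subject is then correct simultaneously at all levels with separation above $2L^\tau$.

The original fPDPM thus recovers independent local clusters. The coupled prior also recovers global clusters, and any local clusters that are independent given a global label.

### 2.4 Comparison to Related Results

Yao and Kundu (2024) state consistency for true densities in a class $\mathcal F$, under regularity conditions from Wu and Ghosal (2008). Finite Gaussian mixtures satisfy those conditions. By Theorems 2.2(a) and 2.3(a), they can remain a fixed $L_1$ distance from the entire model. Hence $\mathcal F$ must be understood as a structural restriction, and it excludes these global clusters.

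Concentration near Kullback–Leibler projections is classical (Berk, 1966; Kleijn and van der Vaart, 2006). Here we determine the projection cost and the associated latent allocations as the dimension grows. The change of measure that we use is standard (Barron, 1998; Zhang, 2006), and $\Phi$ is an entropy-constrained quantization criterion in the sense of Chou et al. (1989).

The failure also differs from earlier clustering pathologies. Miller and Harrison (2014) and Iwashige et al. (2025) study excess clusters. Chandra et al. (2023) obtain degeneracy at fixed $n$, whereas the present failure persists however large $n$ becomes. A qualitative analogue is the tendency of flexible decoders to ignore latent variables (Chen et al., 2017).

## 3 Discussion

Independent level priors and flexible correlated errors can together remove well-separated clusters. Theorem 2.3 determines which clusters are removed, and Theorem 2.6 shows that a shared label prevents the loss while keeping the factor covariances.

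The results have three limitations. For the original fPDPM base measures, they require $n$ to exceed $L$ by a logarithmic factor. We cover $n\ll L$ for sparse base measures, but leave that regime open for the original ones. Recovery means allocation to the nearest true center, and does not exclude several DP atoms near one center. Finally, the approximations are asymptotic in the number of levels and concern the exact posterior, so they do not predict a finite Gibbs run on a small grid.

## A1 Proof of Theorems

Let $B(v,w)=\{v'\in V_j:|v'-v|\le w\}$ for $v\in V_j$. Given $P$ and functions $\psi_j:V_j\to[1/2,3/2]$, define

$$
\ell_h^w(x)=\log(1+|x-\mu^h|)+\sum_j\log\frac{\psi_j(x_j)}{m^{-1}+\int_{B(x_j,2w)}\psi_j\,dP_j}.
$$

Unless stated otherwise, $\psi_j\equiv1$.

### A1.1 Proof of Lemma 2.1

Fix $x\in\mathcal X$ and expand $\mathbb M_y$ over the latent partitions. Keep only the term in which level $j$ is partitioned by $x_j^{z_i}$ and the covariances are partitioned by $z_i$. By Lemma A.6(a), its weight is at least

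$$
\exp\Big\{-nH(\pi)-n\sum_jH_j(x)-Cm\log n\Big\}.
$$

Restrict the atoms to the neighborhoods in Lemma A.6(b), with targets $x_j^h$ and $([\Lambda_0,u^h],\sigma_0)$. Jensen's inequality and the Gaussian identity preceding (2) give $\mathcal R\le\Psi(x)+C\bar\varepsilon_n$, uniformly over $\mathcal X$. ∎

### A1.2 Proof of Theorem 2.2

Put $w_i=1+\lfloor|y_i-\mu^{z_i}|\rfloor$ and $\ell_i=\ell_{z_i}^{w_i}(\theta_i)$. Summing Lemma A.2(b) over integers $w$ gives

$$
E_{\mathbb M}(w_i^{-3}e^{\ell_i}\mid P,Q)\le9m^2 .
$$

Apply Lemma A.1 to the product over subjects. Since $Ew_i\le C\sqrt m$,

$$
\frac1n\sum_iE\ell_i\le\mathcal R+C\log m. \tag{A1}
$$

The functions $\psi_j$ may differ between subjects. They may also depend on $(P,Q)$ and on $\theta_{i'}$, for one reference subject whose own functions equal 1. In that case, condition on the reference subject before taking the product.

Apply Lemma A.3 to the points $\theta_{i_h}$, with $\omega=\max_hw_{i_h}$. The resulting configuration satisfies $|x^h-\theta_{i_h}|\le4k\omega$, which gives the first claim of (b). Exchangeability within clusters and (A1) give

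$$
\Phi^*\le E\Phi(x)\le\mathcal R+C\log m. \tag{A2}
$$

For any configuration, project each $x_j^h$ onto $\mu_j^1+W_j$ and then onto the convex hull of the true centers. This increases neither $H_j$ nor $|x^h-\mu^h|$. Afterwards $\|u^h\|\le\sqrt m\,|u^h|$. Hence $\inf_{\mathcal X}\Psi\le\Phi^*+C\log m$, which completes (b). With (2) and convexity, it also gives the upper bound on the divergence in (a).

For the lower bound, use the prior concentrated at a given $(P,Q)$. Then $\mathcal R\le\mathrm{KL}(f_0\|f_{P,Q})+H(\pi)$, and (A2) applies.

Finally, choose $w=C\sqrt m$ so that $\mathbb P(|\xi_i|\le w)\ge1/2$. Let $F_h$ be the probability of $\{|y-\mu^h|\le w\}$ under $f_{P,Q}$. Lemma A.2(b) gives $F_h\le5m^2w\exp(-\inf\ell_h^w)$. By Lemma A.3, some $h$ therefore has $F_h\le m^Ce^{-\Phi^*}$. The same set has $f_0$-probability at least $\pi_k/2$, which proves the $L_1$ bound. ∎

### A1.3 Proof of Theorem 2.3

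**Part (a).** Take $x_j^h=\mu_j^{a(h)}$ for $j<M$ and $x_j^h=\mu_j^1$ otherwise. The distortion is $O(1)$ for $h\le r$ and at most $bM+O(1)$ for $h>r$. Thus $\Phi^*\le M\gamma_r+C$.

Conversely, fix any $x$. Let $j_h$ be the first $j\in[j_0,M)$ with $|x_j^h-\mu_j^h|>\Delta_j/m$, or $M$ if there is none. Since $\Delta_j\asymp2^{s(M-j)}$,

$$
\log(1+|x^h-\mu^h|)\ge b(M-j_h)-C\log m .
$$

At level $j\in[j_0,M)$, partition the clusters by ties among the $x_j^h$, and mark $h$ if $j<j_h$. By (S1), each block has at most one mark. Cluster $h$ is unmarked at exactly $M-j_h$ levels. Thus $\Phi(x)$ is at least the sum of the pattern costs in Lemma A.4, minus $C\log m$.

Call $j<M$ *regular* if $j\ge j_0$ and its pattern is optimal. Let $b(x)$ count the other levels below $M$. There are finitely many patterns, so

$$
\Phi(x)\ge M\gamma_r+c\,b(x)-C\log m. \tag{A3}
$$

This proves (a).

**Part (b).** For the random configuration in Theorem 2.2, (A3) gives $Eb(x)=O(\log m)$. At regular levels, $|x_j^h-\mu_j^{a(h)}|\le\Delta_j/m$, with the stated relabeling when $\pi_1=\pi_2$. Moreover, $4k\omega\le\Delta_j/m$ at all but $C\log(m\omega)$ levels below $M$. The first claim follows.

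Let $\bar H$ be the entropy term of $\gamma_r$. Then $E\sum_jH_j(x)\ge M\bar H-C\log m$. The first regular level, if one exists, has index at most $b(x)$. For $h>r$ it follows that

$$
E\log(1+|x^h-\mu^h|)\ge bM-C\log m .
$$

For $h\le r$, use the lower bound zero. The weighted lower bounds sum to $M\gamma_r-C\log m$, whereas $E\Phi(x)\le M\gamma_r+C\log m$. Each is therefore tight up to $O(\log m)$. Replacing $x^h$ by $\theta_{i_h}$ costs another $O(\log m)$, and $bM=\frac12\log L+O(1)$.

**Part (c).** The first claim follows from (b) and (S1).

For the second, fix a reference subject $i'$ in cluster $h'$. For $j_0\le j<M$, let

$$
A_{jh}=\{v\in V_j:|v-\mu_j^{a(h)}|<\Delta_j/2\},\qquad \kappa_{jh}=P_j(\{\theta_{i'j}\}\mid A_{jh}),
$$

with $\kappa_{jh}=0$ on a null cell. For $i\ne i'$ in cluster $h$, use

$$
\psi_j(v)=1+t_{jh}\big(1\{v=\theta_{i'j}\}-\kappa_{jh}\big)1_{A_{jh}}(v),\qquad t_{jh}=\tfrac12\{p_j(h,h')-E\kappa_{jh}\}.
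$$

Then $\int_{A_{jh}}\psi_j\,dP_j=P_j(A_{jh})$. If $B(\theta_{ij},2w_i)\subset A_{jh}$, the $j$th summand of $\ell_i$ is at least

$$
-\log\{m^{-1}+P_j(A_{jh})\}+t_{jh}\big(1\{\theta_{ij}=\theta_{i'j}\}-\kappa_{jh}\big)-t_{jh}^2 .
$$

Otherwise, this bound holds after subtracting $C\log m$. By (b), the latter case occurs at $O(\log m)$ levels in expectation. For $i'$, use the same bounds with $t_{jh}$ replaced by zero. Each level outside $[j_0,M)$ contributes at least $-1/m$.

Cells with different values of $a(h)$ are disjoint. By Gibbs' inequality, the first term averages over subjects to at least $\bar H-k/m$. Adding the distortions from (b), we obtain

$$
\frac1n\sum_iE\ell_i\ge M\gamma_r+\tfrac12\sum_{j,h}\pi_ht_{jh}^2-C\log^2m .
$$

Comparison with (A1) gives $\sum_{j,h}t_{jh}^2=O(\log^2m)$. Since $\kappa_{jh}=\kappa_{j1}$ for $h>r$, the claim follows. ∎

### A1.4 Proof of Corollary 2.4

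Every probability vector satisfies $H(p)\ge2\log2\,(1-\max_hp_h)$ (Hellman and Raviv, 1970). For the vector $p$ in the definition of $\gamma_r$, we have $\gamma_r-\gamma_1=H(p)-b(1-\max_hp_h)$. This proves (i).

For equal weights, $\gamma_r$ is strictly concave in $r$. Comparing $\gamma_1=b(k-1)/k$ with $\gamma_k=\log k$ proves (ii).

For (iii), choose a cube on which the given derivative has constant sign and is bounded away from zero. For $j\ge j_0$, it contains at least $c2^{dj}$ dyadic cubes of side $2^{-j}$. On each, the Haar coefficient in that coordinate direction has magnitude at least $c(L2^{-dj})^{1/2}2^{-j}$. Summing squares gives (S1), and (i) applies. ∎

### A1.5 Proof of Theorem 2.5

Condition (S1) holds with $s=\log_23$ and $j_0=0$, so $r=1$. Put $\rho=\|\delta\|\asymp\sqrt L$. Taking $x^1=x^2=\mu^1$ gives

$$
\mathcal R\le H(\pi)+\pi_2\log\rho+\varepsilon_n+o(1). \tag{A4}
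$$

Fix a level $j$, a reference subject $i'$, and a measurable $\varphi:V_j^2\to[0,1]$. For $i\ne i'$ with $z_i=h$, define

$$
\bar\varphi=\int\varphi(v,\theta_{i'j})\,dP_j(v),\qquad d_h=E\varphi(\theta_{ij},\theta_{i'j})-E\bar\varphi,
$$

$$
g_h(v)=1+\frac{d_h}{100}\{\varphi(v,\theta_{i'j})-\bar\varphi\}.
$$

Each $g_h$ is a density with respect to $P_j$, with values in $[0.99,1.01]$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we have $E\log g_h(\theta_{ij})\ge d_h^2/200$.

Take $A,T_h,F_h$ from Lemma A.5. Put $\bar F_h=\max(F_h,e^{-Cm})$, with $C$ large. Because $F_h\le4$, inequality (A6) also holds for $\bar F_h$. Define

$$
U_i=g_h(\theta_{ij})\{m^{-1}+T_h(y_i,\Sigma_i)/\bar F_h\}.
$$

Under $\mathbb M$, given $(P,Q,\theta_{i'})$, these variables are independent with means at most $1+1/m$.

Let $\mathcal E_i$ be the event that $\Sigma_i$ is large and $z_i=1$, or is not large and $z_i=2$, in the terminology of Lemma A.5. Write $\bar\xi_i\in\mathbb R^m$ for the projected noise. Under $\mathbb P$,

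$$
\log U_i\ge\log g_h(\theta_{ij})-\log\bar F_h+1_{\mathcal E_i}\log2+\tfrac12\,1\{h=2\}(1-\bar\xi_i^\top A\bar\xi_i)-Cm\,1\{|\xi_i|>m\}.
$$

The last term has expectation $o(1)$. Although $A$ is random, it is positive semidefinite with trace at most one. Hence

$$
E\sum_{z_i=2}\bar\xi_i^\top A\bar\xi_i\le E\Big\|\sum_{z_i=2}\bar\xi_i\bar\xi_i^\top\Big\|_{\rm op}\le(\sqrt{n\pi_2}+\sqrt m)^2+1=n\pi_2\{1+o(1)\},
$$

by the standard bound for the norm of a Gaussian matrix. Omitting $i'$ changes the average of $\log\bar F_{z_i}$ by $O(m/n)$. Lemmas A.1 and A.5 now give, for representatives $i_h\ne i'$,

$$
\mathcal R\ge H(\pi)+\pi_2\log\rho+c\sum_{h=1}^2\{d_h^2+\mathbb P(\mathcal E_{i_h})\}-o(1). \tag{A5}
$$

This bound is uniform in the prior, $j$ and $\varphi$.

For a degenerate prior, $\mathcal R-\mathrm{KL}(f_0\|f_{P,Q})$ is the mutual information between a draw from $f_0$ and its label. It equals $H(\pi)-o(1)$, since $\rho\to\infty$. Thus (2) and (A5), applied with $n\gg m$, prove the divergence formula.

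When $\varepsilon_n\to0$, (A4) and (A5) give $d_h\to0$ uniformly and $\mathbb P(\mathcal E_i)\to0$. The latter proves (c). Taking $\varphi(v,v')=1\{v=v'\}$, with $i'$ in either cluster, proves (b).

For (a), take $\varphi=1\{|v-\mu_j^1|>L^\tau\}$. Its expectation tends to zero in cluster 1, uniformly in $j$, by Theorem 2.3(b) and Markov's inequality. Since $d_1-d_2\to0$, the same holds in cluster 2. ∎

### A1.6 Proof of Theorem 2.6

Let $\mathcal A_j$ be the set of values of $\theta_{ij}^0$, and put

$$
w(y)=1+\Big\lfloor\max_j\min_{v\in\mathcal A_j}|y_j-v|\Big\rfloor .
$$

On $\{w(y)=w\}$,

$$
1+|y-\theta|\le2w\sum_j\sum_{v\in\mathcal A_j}(1+|v-\theta_j|)\,1\{|y_j-v|\le w\}.
$$

By Lemma A.2(a), the right side has mean at most $6mkw^2$ under every $N(\theta,\Sigma)$. Therefore $(1+|y-\theta|)\,w(y)^{-4}$ has mean at most $10mk$. Apply Lemma A.1 to the product over subjects. Exchangeability, the bound $w(y_i)\le1+|\xi_i|$, and the triangle inequality give

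$$
E\log(1+|\theta_i-\theta_i^0|)\le\mathcal R+\log(10mk)+5\log(1+E|\xi_i|).
$$

It remains to bound $\mathcal R$. Define an auxiliary law $\widetilde{\mathbb M}$ as follows. Draw $G_i$ and the covariance labels from their true laws. Draw the level labels independently from their true conditional marginals given $G_i$. Draw each group's atoms, and the covariance atoms, from the base measures restricted to the neighborhoods of their true values in Lemma A.6(b). Then generate the Gaussian observations.

Each collection of latent partitions arises from at most $C^m$ label arrays. Lemma A.6 therefore gives

$$
\mathbb M_y\ge e^{-C(D+m\log n)}\,\widetilde{\mathbb M}_y .
$$

The chain rule and convexity give $\mathrm{KL}(\mathbb P_y\|\widetilde{\mathbb M}_y)\le n\,\mathrm{TC}(\theta^0\mid G)+n/L$. Thus $\mathcal R\le\mathrm{TC}(\theta^0\mid G)+C\bar\varepsilon_n$. For the product prior, omit the grouping step. ∎

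## A2 Additional Lemmas

**Lemma A.1.** *If $U>0$, $E_{\mathbb M}U\le1$ and $E(\log U)_-<\infty$, then $E\log U\le n\mathcal R$.*

*Proof.* The laws $\mathbb P$ and $\mathbb M$ have the same conditional distribution given the data. Their likelihood ratio is therefore that of their data marginals. Apply Jensen's inequality to $U\,d\mathbb M/d\mathbb P$. ∎

**Lemma A.2.** *Let $w\ge1$.*

*(a) For any centered Gaussian $\epsilon$ and any $v\in V_j$, $\Pr(|\epsilon_j-v|\le w)\le3w/(1+|v|)$.*

*(b) Under (1), for every $(P,Q)$,*

$$
E_{P,Q}\big[e^{\ell_h^w(\theta)}1\{|y-\mu^h|\le w\}\big]\le5m^2w .
$$

*Proof.* Part (a) is trivial if $|v|\le2w$. Otherwise, project onto the direction of $\mathrm{proj}_{W_j}v$. Whatever its variance, a centered normal variable has density at most $(\sqrt{2\pi e}\,|t|)^{-1}$ at $t\ne0$. The probability is thus at most $w/|v|$, which suffices.

For (b), use $1+|\theta-\mu^h|\le\sum_t(1+|\theta_t-\mu_t^h|)$ and consider the term indexed by $t$. Condition on $\epsilon$ and $\theta_t$. For $j\ne t$, the indicator restricts $\theta_j$ to $A_j=B(\mu_j^h-\epsilon_j,w)$. On that set, $B(\theta_j,2w)\supset A_j$. The integral over $\theta_j$ is therefore at most

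$$
\frac{\int_{A_j}\psi_j\,dP_j}{m^{-1}+\int_{A_j}\psi_j\,dP_j}\le1 .
$$

These integrals factor by independence. The ratio at level $t$ is at most $3m/2$. What remains is

$$
E_{P,Q}\big[(1+|\theta_t-\mu_t^h|)\,1\{|\theta_t+\epsilon_t-\mu_t^h|\le w\}\big].
$$

Conditioning on $(\theta_t,\Sigma)$ and using (a) bounds this by $3w$. Sum over $t$. ∎

**Lemma A.3.** *Given $v^1,\dots,v^k\in V$ and $1\le w_h\le\omega$, there is a configuration $x$ with $|x^h-v^h|\le4k\omega$ such that, for every $j$ and $P_j$,*

$$
-\sum_h\pi_h\log\{m^{-1}+P_j(B(v_j^h,2w_h))\}\ge H_j(x)-k/m .
$$

*Consequently, $\sum_h\pi_h\ell_h^{w_h}(v^h)\ge\Phi(x)-k-\log(1+4k\omega)$.*

*Proof.* At level $j$, connect $g$ and $h$ when $|v_j^g-v_j^h|\le4\omega$. Set $x_j^h=v_j^g$, where $g$ is the least index in the component of $h$. Balls from different components are disjoint. Give each component the $P_j$-mass of the union of its balls, plus $1/m$. These numbers sum to at most $1+k/m$, so Gibbs' inequality gives the first bound. The second follows by summing over $j$ and using the triangle inequality. ∎

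A *pattern* is a partition of $\{1,\dots,k\}$ with at most one marked element per block. Its cost is the entropy of the block weights plus $b$ times the total unmarked weight. The next lemma is closely related to entropy minimization over a total variation ball (Ho and Yeung, 2010).

**Lemma A.4.** *The minimum cost is $\gamma_r$. Up to permutations preserving $\pi$, it is attained only by the fibers of $a$, with $1,\dots,r$ marked. If $\pi_1>\pi_2$, the minimizer is unique.*

*Proof.* In a minimizer, every block has a mark. Suppose that a block $A$ contains an unmarked $h$. If another block has weight greater than $\pi(A)-\pi_h$, moving $h$ there lowers the entropy. Hence $A$ is strictly the heaviest block, and all others are marked singletons. The mark in $A$ has weight $\pi_1$. Otherwise, moving the mark or exchanging it with a heavier singleton lowers the cost.

Let $F(t)=-t\log t$. Neither detaching and marking $h$, nor merging a singleton $g$ into $A$, lowers the cost. Strict concavity of $F$ therefore gives

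$$
\log\pi_h<-b-F'(\pi(A))<\log\pi_g .
$$

Thus every unmarked element is strictly lighter than every singleton. Up to relabeling, the pattern is one of the $k$ patterns defining $\gamma_1,\dots,\gamma_k$, and the claims follow. ∎

For the next lemma, assume the setting of Theorem 2.5. Translate so that $\mu^1=0$, and project onto $\oplus_jW_j\cong\mathbb R^m$, oriented so that $\delta_j>0$. Call $\Sigma$ *large* if the projected covariance has an eigenvalue at least $\sqrt L$.

**Lemma A.5.** *Let $P^{(1)}$ and $P^{(2)}$ be obtained by multiplying one factor of $P$ by densities with values in $[0.99,1.01]$. There is a positive semidefinite matrix $A$, with $\operatorname{tr}A\le1$, such that the functions*

$$
T_1=1\{|y|\le m\}\,2^{1\{\Sigma\text{ large}\}},
$$

$$
T_2=1\{|y-\delta|\le m\}\,2^{1\{\Sigma\text{ not large}\}}\exp\{\tfrac12-\tfrac12(y-\delta)^\top A(y-\delta)\}
$$

*have means $F_h=E_{P^{(h)},Q}T_h$ satisfying, uniformly,*

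$$
-\pi_1\log F_1-\pi_2\log F_2\ge H(\pi)+\pi_2\log\rho-o(1). \tag{A6}
$$

*Proof.* Say that coordinate $j<M$ of $x$ is *displaced* if $|x_j|>3\delta_j/m$. Let $q_j^0,q_j',q_j$ be the probabilities of this event under $P,P^{(1)},P^{(2)}$, respectively.

**Case 1: $\sum_jq_j^0>\log^2m$.** Take $A=0$. Lemma A.2(b) gives $F_h\le20m^3\exp(-\inf\ell_h^m)$.

Apply Lemma A.3 to arbitrary $v^1,v^2$, with $\omega=m$. At a regular level with $\Delta_j\ge5m^2$, both balls lie in the undisplaced region. The lower bound for that level then improves from $H_j(x)-2/m=-2/m$ to $q_j^0-1/m$. Only $O(\log m)$ levels below $M$ have $\Delta_j<5m^2$. Each irregular level contributes a positive constant in (A3). Therefore

$$
\sum_h\pi_h\ell_h^m(v^h)\ge M\gamma_1+c\sum_jq_j^0-C\log m .
$$

Since $M\gamma_1=\pi_2\log\rho+O(1)$, this proves (A6).

**Case 2: $\sum_jq_j^0\le\log^2m$.** Put

$$
\mathcal I=\{j:j\le M/2\},\qquad \nu_0=\log^3m,\qquad \beta=Q(\Sigma\text{ large}),\qquad \Gamma=\prod_{j\in\mathcal I}(1+10q_j^2).
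$$

Then $1\le\Gamma\le L^{o(1)}$, and $\delta_j\ge cL^{1/4}$ on $\mathcal I$.

*Bounding $F_1$.* For a large covariance, projection on its leading eigenvector shows that $\Pr(|y|\le m)\le m^{3/2}L^{-1/4}$. If some coordinate of $\theta$ in $\mathcal I$ is displaced, Lemma A.2(a) bounds this probability by $Cm^2L^{-1/4}$. Hence

$$
F_1\le(1-\beta)\prod_{j\in\mathcal I}(1-q_j')+L^{-1/5}.
$$

We have $10q_j^2\le11q_j'^2$. Also, on $[0,1]$,

$$
1-(1-q)^2(1+11q^2)=q(2-12q+22q^2-11q^3)\ge0,
$$

because the cubic attains its minimum, which exceeds $0.01$, at $(22-\sqrt{88})/33$. It follows that

$$
F_1\le\{1-\beta+o(1)\}\,\Gamma^{-1/2}. \tag{A7}
$$

*Choosing $A$.* For $S\subset\mathcal I$ with $|S|<\nu_0$, let $\delta^S$ be the restriction of $\delta$ to $\mathcal I\setminus S$. Define

$$
u_S=\frac{\delta^S}{\|\delta^S\|},\qquad q_S=\prod_{j\in S}q_j,\qquad \alpha_S=\frac{10^{|S|}q_S^2}{\Gamma},\qquad A=\sum_S\alpha_Su_Su_S^\top .
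$$

Expanding $\Gamma$ shows that $\operatorname{tr}A\le1$.

By (3), a run of $t$ indices in $S$, together with the next index $j\in\mathcal I\setminus S$, carries squared norm at most $(1+9+\dots+9^t)\delta_j^2\le10^{|S|}\delta_j^2$. The levels beyond $M/2-\nu_0-1$ carry $o(\rho^2)$. Thus

$$
\|\delta^S\|^2\ge\{1-o(1)\}\,10^{-|S|}\rho^2. \tag{A8}
$$

*Bounding $F_2$.* Fix $\Sigma$. Let $p(x)=\Pr(|x+\epsilon-\delta|\le m)$, and let $\nu(x)$ count the displaced coordinates of $x$. Applying Lemma A.2(a) at the first undisplaced coordinate gives $p(x)\le Cm3^{\nu(x)}/\rho$. This bound is trivial if $\nu(x)=M$. By independence,

$$
E_{P^{(2)}}\big[3^{\nu}1\{\nu\ge\nu_0\}\big]\le e^{-\nu_0}\prod_j\{1+(3e-1)q_j\}\le e^{-\nu_0+8\log^2m}.
$$

Consequently, points outside

$$
\mathcal K=\{x:\nu(x)<\nu_0,\ p(x)>1/(m\rho)\}
$$

contribute $o(1/\rho)$ to the conditional mean of $T_2$.

Suppose $x\in\mathcal K$, and put $v=\delta-x$. An undisplaced coordinate $j\le\nu_0$ gives $\|v\|\ge L^{1/2-o(1)}$. Lemma A.2(a) gives $\|v\|\le L^{1/2+o(1)}$.

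Let $s_1\ge s_2$ be the two largest principal standard deviations of $\epsilon$. A standard Gaussian vector in $\mathbb R^m$ has norm above $m$ with probability $o(1/L)$. Since $p(x)>1/(m\rho)$, some realization of $\epsilon$ lies within Euclidean distance $m^{3/2}$ of $v$, has norm at most $ms_1$, and lies within $ms_2$ of the leading principal axis. Hence $s_1\ge L^{1/2-o(1)}$, so $\Sigma$ is large. Projection on the first two axes gives $p(x)s_1s_2\le m^3$, so $s_2\le L^{o(1)}$.

Every $v\in\delta-\mathcal K$ therefore lies within $L^{o(1)}$ of the same axis. Any two satisfy $v'=\lambda v+O(L^{o(1)})$. They have a common undisplaced coordinate $j\le2\nu_0$, which forces $\lambda=1+O(1/m)$.

Let $S$ contain the indices in $\mathcal I$ that are displaced for every $x\in\mathcal K$. Then $|S|<\nu_0$ and $P^{(2)}(\mathcal K)\le q_S$, so we may assume $q_S>0$. For $j\in\mathcal I\setminus S$, some point of $\mathcal K$ has $v_j=\{1+O(1/m)\}\delta_j$. By the preceding paragraph, every point does. Thus $u_S^\top v=\{1+o(1)\}\|\delta^S\|$ throughout $\mathcal K$.

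Now use $A\succeq\alpha_Su_Su_S^\top$ and the normal density bound from Lemma A.2. On the support of $T_2$, we have $|u_S^\top(\epsilon-v)|\le m^{3/2}=o(\|\delta^S\|)$. Hence, for $x\in\mathcal K$,

$$
E(T_2\mid\theta=x,\Sigma)\le\sqrt e\,\frac{1+o(1)}{\sqrt{2\pi e}\,\|\delta^S\|}\int e^{-\alpha_St^2/2}\,dt=\frac{1+o(1)}{\sqrt{\alpha_S}\,\|\delta^S\|}.
$$

Multiply by $q_S$, use (A8), and integrate over $\Sigma$. Since $\mathcal K$ is empty unless $\Sigma$ is large,

$$
F_2\le\{\beta+o(1)\}\,\Gamma^{1/2}/\rho. \tag{A9}
$$

By (A7), (A9) and Gibbs' inequality, the left side of (A6) is at least

$$
H(\pi)+\pi_2\log\rho+\tfrac12(\pi_1-\pi_2)\log\Gamma-o(1).
$$

The third term is nonnegative. ∎

**Lemma A.6.**

*(a) For any $z\in\{1,\dots,k\}^n$ and probability vector $p$, a Chinese restaurant process gives the partition induced by $z$ probability at least $(n+1)^{-C}\prod_ip_{z_i}$.*

*(b) Take at most $k^2$ target vectors per level and $k$ target pairs $(\Lambda,\sigma)$. Suppose that their norms are $O(\sqrt L)$, their numbers of columns are bounded, and each $\sigma>0$ is fixed. In the sparse case, suppose that they have $O(K)$ nonzero coefficients in total. For any fixed integer $t\ge1$, independent base-measure draws all lie within $L^{-t}$ of their targets with probability at least $e^{-CD}$. For $t$ large enough, these perturbations change the divergence from any true Gaussian component to a target kernel by at most $1/L$.*

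*Proof.* For (a), a partition into $R\le k$ blocks has probability

$$
\frac{\alpha^R\prod_h(n_h-1)!}{\alpha(\alpha+1)\cdots(\alpha+n-1)}\ge(n+1)^{-C}\frac{\prod_hn_h!}{n!}.
$$

The last fraction is at least $\prod_ip_{z_i}$, since a multinomial probability is at most one.

For (b), the target wavelet coefficients have total $\ell_1$ norm $O(L)$. The Laplace draws therefore meet the requirement with probability at least $e^{-CL\log L}$. Each $\sigma$ costs a factor $L^{-C}$.

Under the multiplicative gamma prior, column $l$ consists of independent $t_3$ variables multiplied by $(\zeta_0\zeta_1\cdots\zeta_l)^{-1/2}$. The $\zeta_l$ are independent gamma variables, with $E\zeta_l^{-1}=(a_2-1)^{-1}<1$ for $l\ge2$. If the target has $R$ columns, pad it with zeros and put $R'=R+2t+2$. Require $\zeta_0,\dots,\zeta_R\in[1,2]$ and $\zeta_{R+1},\dots,\zeta_{R'}\in[L,2L]$. This has probability at least $e^{-CL}$.

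Given these variables, each entry of the first $R'$ columns is independently within $L^{-t-1}$ of its target with probability at least $L^{-C}$. The remaining columns are conditionally independent of these entries, and their expected squared Frobenius norm is $O(L^{-2t-1})$. Markov's inequality completes the bound.

In the sparse case, all required zeros occur with probability at least $(1-1/L)^{CL}$, and each nonzero coefficient costs a factor $L^{-C}$.

Finally, the kernel covariances have eigenvalues between $c$ and $CL$. The Gaussian divergence is therefore Lipschitz on these neighborhoods, with a constant polynomial in $L$ that does not depend on $t$. ∎
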